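# Confounders in Disguise: Which Splitting Criteria Let a Causal Tree Remove Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal tree is easiest to interpret if its own splits remove confounding, with no separate model for the treatment propensity. We determine which splitting criteria achieve this when the features are independent and act monotonically, with arbitrary interactions. First, confounders can imitate instruments exactly. Under a mild closure condition, a criterion therefore detects confounding if and only if it rewards every split that changes the propensity. The criteria of causal forests and of interpretable causal forests do not, and in high dimensions their trees can converge to a positive effect when there is none. Second, confounders can still be ranked. The Wald ratio of a split places every confounder above every instrument, and on weak splits any criterion with this property must follow the same order. Third, a tree grown by this ranking removes nearly as much confounding as the best tree of a given depth, using confounders only, at a depth that does not depend on the dimension. With few confounders and effect modifiers it converges at a polynomial rate, however many instruments there are. The analysis rests on a new inequality: if a shallow tree explains part of the covariance of two increasing functions, then one feature is influential for both.

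*Keywords:* causal inference, causal trees, confounder selection, instruments, influence of variables

## 1 Introduction

A causal tree divides the feature space into boxes and reports, in each box, the difference between the mean outcomes of treated and control samples. In an observational study this difference is generally biased unless the boxes hold the confounders fixed. The usual remedy is to fit the propensity and the outcome regression separately and to correct for them. Predictions can then no longer be read off the tree.

Ihlo and Behr (2026) propose to let the splitting criterion do this work. Their interpretable causal forest (IntCF) scores a split by the larger of two quantities. One measures how much the two child estimates differ. The other measures how far their average moves from the parent estimate. The aim is a tree that splits on effect modifiers and confounders, tells them apart, and leaves the rest of the propensity unmodelled. They analyse one feature with one change point at the population level, and they leave several simultaneous confounders and consistency as open problems.

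We ask whether *any* criterion can do this. Our setting favours greedy trees: the features are independent and all effects are monotone. Every relevant feature then has a marginal effect, so the familiar parity counterexamples cannot occur. We assume neither additivity nor smoothness. The answer has three parts.

1. **Confounders cannot be recognised.** We describe exactly which weak split statistics confounders can produce (Theorem 2), and how many confounders a perfect disguise takes (Proposition 3). A criterion that never overlooks bias must keep splitting until the whole propensity is fitted (Theorem 4). IntCF can be inconsistent (Theorem 6).
2. **Confounders can be ranked.** The Wald ratio always prefers a confounder to an instrument, and its order is forced on weak splits (Theorem 4).
3. **Ranking is enough.** The resulting tree satisfies an oracle inequality without sparsity, converges polynomially with sparsity, and with high probability labels no feature falsely as a confounder (Theorems 5 and 7).

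### 1.1 Previous Work on Trees and Confounder Selection

Causal trees go back to Athey and Imbens (2016). The consistency theorem of Wager and Athey (2018) forces random splits on every feature in a fixed dimension, so it does not say which criterion finds confounders. They also consider trees that split on the propensity alone, and Yi and Bradic (2026) analyse a forest guided by balance. Cattaneo, Klusowski and Yu (2025) prove lower bounds for causal trees under randomised treatment. These are caused by small leaves and not by confounding.

For regression, greedy trees have polynomial rates under structural conditions such as sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026). Closest to our oracle inequality is that of Blanc, Lange and Tan (2020) for one monotone function with observed labels. Like them, we use the inequality of O'Donnell, Saks, Schramm and Servedio (2005). It yields a feature that is influential for one function, whereas a confounder must be influential for two. Talagrand (1996) bounds a covariance from below by sums of products of influences; we need a bound from above by the largest product. Our construction uses the tribes function of Ben-Or and Linial (1985), and its optimality uses the argument of Kahn, Kalai and Linial (1988) and Friedgut (1998).

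The bias criterion of IntCF is a recursive form of the change-in-estimate rule of epidemiology (Mickey and Greenland, 1989). Common advice is to omit covariates that predict treatment only (Brookhart et al., 2006), partly because adjusting for them can amplify bias (Pearl, 2010). Guo, Lundborg and Zhao (2022) survey the subject. The ratio of Wald (1940) is known to bound the effect under sign restrictions (Manski and Pepper, 2000; Nevo and Rosen, 2012), and such ratios have been compared in order to select valid instruments (Guo et al., 2018). To our knowledge, their use as a splitting rule, the converse results, and the guarantees below are new.

### 1.2 Confounders versus Instruments: an Illustrative Example

Let $\xi_1,\dots,\xi_s$ be independent fair signs, with $s=3^r$. Let $L$ be their majority, and let $F$ be the majority of three iterated over $r$ levels. Both functions are increasing and odd. Since $E[F\xi_j]=2^{-r}$ and $E[L\xi_j]\asymp 3^{-r/2}$, the ratio $R=E[L\xi_j]/E[F\xi_j]$ grows with $r$. Put $\rho=E[FL]\ge0$. Let the outcome be $Y=F$, so that treatment has no effect, and let the propensity be
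$$p=\tfrac12+a(F+L),\qquad 4a^2(1+\rho)(1+R)=1,\quad a>0 .$$
For large $r$ the propensity is close to $1/2$. Every feature is a confounder, and the difference in means is $\theta=4a(1+\rho)>0$.

Now split on $\xi_j$. By oddness the two children have the same difference in means. The choice of $a$ gives $E[Y\xi_j]=\theta E[T\xi_j]$, and by identity (4) below this makes their common value equal to $\theta$. Both criteria of IntCF are therefore zero for every confounder.

Next add an instrument $\xi_0$, replacing $p$ by $p+b\xi_0$ for a small $b>0$. In both of its children the difference in means is $\theta/(1-4b^2)$. IntCF selects this split and records it as a bias correction, although the bias has grown. The ratio $E[Y\xi_j]/E[T\xi_j]$ orders the features correctly: it equals $\theta$ for each confounder and $0$ for the instrument.

### 1.3 Outline of Paper

Section 2 fixes the model and defines splitting criteria. Section 3 derives the Wald tree. Section 4 classifies criteria at the population level and states the influence inequality. Section 5 gives the finite-sample results, and Section 6 discusses their scope. All proofs are in the appendix.

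## 2 Preliminaries

### 2.1 Data and Potential Outcomes Model

We observe $n$ independent copies of $(X,T,Y)$. Here $T\in\{0,1\}$, $Y=Y^T$, and $(Y^0,Y^1)$ is independent of $T$ given $X$. Write
$$p(x)=P(T=1\mid X=x),\qquad \mu(x)=E[Y^0\mid X=x],\qquad \tau(x)=E[Y^1-Y^0\mid X=x].$$
A *monotone model* satisfies the following assumptions.

- **A1.** $X$ is uniform on $[0,1]^d$.
- **A2.** The outcomes are bounded.
- **A3.** $\epsilon\le p\le1-\epsilon$ for some $\epsilon>0$.
- **A4.** Each of $p,\mu,\tau$ is monotone in each coordinate, and in no coordinate do $p$ and $\mu$ move in opposite directions.
- **A5.** No feature enters both $p$ and $\tau$.

The directions in A4 need not be known. Assumptions A1–A3 are those of Ihlo and Behr, and three of their four simulation models satisfy A4 and A5. A *step model* depends on $x$ only through the signs $\xi_j=\operatorname{sgn}(x_j-1/2)$, so it is a model with fair binary features.

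### 2.2 Trees and Splitting Criteria

Our trees split a box at the midpoint of one side. We identify a tree $\Pi$ with its set of leaves. For a node $A$, let $|A|$ be its volume, and let $E_A$ and $\operatorname{Cov}_A$ be conditional on $X\in A$. Put
$$\tau_A=E_A\tau,\qquad v_A=\operatorname{Var}_A(T),\qquad \theta_A=\operatorname{Cov}_A(T,Y)/v_A .$$
Thus $\theta_A$ is the population difference in means. The function equal to $\theta_A$ on each leaf of $\Pi$ is denoted by $\theta_\Pi$.

A split on feature $j$ has children $A_+$ and $A_-$. Let $Z_j=\pm1$ on $A_\pm$, and write
$$c_j(V)=E_A[VZ_j]$$
for half the difference between the child means of $V$. For monotone $f$, we have $c_j(f)=0$ exactly when $f$ does not depend on $x_j$ in $A$ (Lemma 8). The *joint influence* of feature $j$ is
$$J_j=c_j(p)\,c_j(\mu)\ge0 .$$
The feature is a *confounder* at $A$ if $J_j\ne0$. It is an *instrument* if $c_j(p)\ne0$ and $c_j(\mu)=0$.

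The *table* of a split is $q=(\bar q,\dot q)$, where
$$\bar q=E_A(T,\,Y,\,TY),\qquad \dot q=\big(c_j(T),\,c_j(Y),\,c_j(TY)\big).$$
It encodes the treated fraction and the two mean outcomes in each child. Any six numbers with $\bar q_1\pm\dot q_1\in(0,1)$ are called a table. A table determines the parent and child differences in means, $\theta$ and $\theta_\pm$, and the treatment variances $v$ and $v_\pm$. If $\dot q_1\ne0$, it also determines the *Wald ratio*
$$W(q)=\dot q_2/\dot q_1 .$$
For $0<t\le1$, the *dilution* $q^t=(\bar q,t\dot q)$ is the table obtained when the side of each sample is replaced by a coin flip with probability $1-t$.

A *criterion* is any real function $\Phi$ of the table. Up to the size of the node, causal forest uses $\mathrm{Het}$ and IntCF uses $\max(\mathrm{Het},\mathrm{Bias})$, where
$$\mathrm{Het}=\tfrac14(\theta_+-\theta_-)^2,\qquad \mathrm{Bias}=\big(\theta-\tfrac12(\theta_++\theta_-)\big)^2 .$$
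A table is *neutral* if, within each treatment arm, the mean outcome is the same in both children. Dilutions of neutral tables are neutral. On a neutral table both criteria vanish, and $W=\theta$ whenever $W$ is defined.

## 3 Wald Tree Algorithm

### 3.1 Correcting the Bias Criterion

**Lemma 1.** *At every node of a monotone model, and for every feature $j$,*
$$\theta_A-\tau_A=\operatorname{Cov}_A(p,\mu)/v_A\ \ge0,\tag{1}$$
$$\operatorname{Cov}_A(p,\mu)=\tfrac12\operatorname{Cov}_{A_+}(p,\mu)+\tfrac12\operatorname{Cov}_{A_-}(p,\mu)+J_j,\tag{2}$$
$$c_j(T)\big(c_j(Y)-\tau_A\,c_j(T)\big)=J_j,\tag{3}$$
$$\tfrac12\sum_\pm v_\pm(\theta_A-\theta_\pm)=c_j(T)\big(c_j(Y)-\theta_A\,c_j(T)\big)=J_j-(\theta_A-\tau_A)\,c_j(T)^2 .\tag{4}$$
*The equalities do not require A4.*

We measure the confounding that a tree leaves by
$$\Gamma(\Pi)=\sum_{A\in\Pi}|A|\operatorname{Cov}_A(p,\mu).$$
By (1), the average leaf bias lies between $4\Gamma$ and $\Gamma/(\epsilon(1-\epsilon))$. By (2), a split lowers $\Gamma$ by exactly $|A|J_j$.

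The left side of (4) is a variance-weighted version of the signed bias criterion of IntCF. It differs from $J_j$ by a term proportional to the bias still present. This term can cancel the signal of a confounder, and it gives an instrument a signal that it should not have.

Identity (3) has no such term, but it contains the unknown $\tau_A$. For ranking this does not matter, because (3) says that
$$W_j=\tau_A+J_j/c_j(T)^2.\tag{5}$$
All instruments share the ratio $\tau_A$, and every confounder lies strictly above it.

In a sample the denominator needs protection. Let $\hat c_j$ be half the difference between the child sample means. For a penalty $\lambda>0$, define
$$\widehat W_j=\frac{\hat c_j(T)\,\hat c_j(Y)-\lambda}{\hat c_j(T)^2},$$
with $\widehat W_j=-\infty$ if $\hat c_j(T)=0$.

### 3.2 Validation of Splits

To label a feature, we must compare its ratio with $\tau_A$. Here we borrow the *backward prediction* of Ihlo and Behr, the average $E_A\hat\tau$ of the final predictions over the node. By (1), it can fall below $\tau_A$ only through sampling error. We *certify* feature $j$ as a confounder at $A$ if
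$$\widehat W_j>E_A\hat\tau+\lambda .$$

### 3.3 Summary of Algorithm

The *Wald tree* has parameters $m$ and $\lambda$.

1. On the first $m$ levels, split each node on a feature that maximises $\widehat W_j$.
2. On the next $m$ levels, split on a feature that maximises $|\hat\theta_+-\hat\theta_-|$.
3. In each leaf, let $\hat\tau$ be the sample difference in means.
4. Certify confounders at the inner nodes as in Section 3.2.

Empty averages are set to zero. No propensity model or outcome model is fitted.

## 4 Population-level Analysis of Splitting Criteria under Monotone Confounding

### 4.1 The Tables that Confounders Can Produce

By Lemma 1, the table of a confounder satisfies $\tau_A<\min(\theta,W)$. For weak splits there is no other restriction.

**Theorem 2.** *Let $q$ be a table with $\dot q_1\ne0$, and let $\tau<\min(\theta(q),W(q))$. For all sufficiently small $t>0$, there is a monotone step model with constant effect $\tau$ and $O(t^{-1}\log t^{-1})$ features, in which every feature is a confounder with table $q^t$ at the root. The propensity can be kept within any prescribed distance of $\bar q_1$.*

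*Suppose also that $q'$ is a table with $\bar q'=\bar q$, $\dot q'_1\neq0$ and $W(q')=\tau<\min\theta_\pm(q')$. Then, for all sufficiently small $t$, there is such a model with one further feature, an instrument with table $q'$.*

Take $q$ neutral. A second model has the same propensity, a constant $\mu$, and the constant effect $\theta$. It is unconfounded, all its features are instruments, and for the right constant $\mu$ it has the same tables at the root. Even a rule that sees all these tables at once cannot tell whether the root needs to be split.

The number of features in Theorem 2 has the optimal order for neutral tables.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Suppose a node of a monotone step model has $s\ge1$ confounders, each with $|c_j(p)|\le\delta\le1/2$ and $W_j\le\theta_A$. Then*
$$s\ge c\,v_A\,\delta^{-1}\log(1/\delta).$$

By (4), a confounder with $W_j\ne\theta_A$ has a positive IntCF criterion. In step models with $s$ confounders, IntCF therefore sees at least one of them if their effects on the propensity are below a small multiple of $(\log s)/s$. At a larger multiple it can miss them all.

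### 4.2 Classification of Splitting Criteria

A criterion $\Phi\ge0$ *detects confounding* if, in every monotone model, every node with $\theta_A\ne\tau_A$ has a split with $\Phi>0$. It is *closed under dilution* if $\Phi(q)=0$ implies $\Phi(q^t)=0$ for all $t$. This closure holds for the IntCF criterion, and for the decrease of every impurity that is a concave function of $\bar q$.

A criterion *puts confounders first* if, at every node of every monotone model that has a confounder, some confounder scores higher than every instrument.

**Theorem 4.**

1. *A criterion $\Phi\ge0$ that is closed under dilution detects confounding if and only if $\Phi(q)>0$ whenever $\dot q_1\ne0$. No criterion that vanishes on all neutral tables detects confounding.*
2. *The Wald ratio puts confounders first. Conversely, let $\Phi$ put confounders first. Let $q,q'$ be tables with $\bar q=\bar q'$ and $\dot q_1\dot q_1'\ne0$, such that $W(q')<\min\theta_\pm(q')$. Then*
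$$W(q)>W(q')\quad\Longrightarrow\quad\Phi(q^t)>\Phi(q')\ \text{ for all sufficiently small }t>0 .$$

Under part 1, a criterion that detects confounding stays positive until $p$ is constant on the node. The failure on neutral tables applies to causal forest, IntCF, the change-in-estimate rule, and squared-error splitting within the treatment arms.

The side condition in part 2 costs little, since the table of any instrument satisfies it with $\le$. Part 2 also shows that no continuous criterion $\Phi\ge0$ that vanishes at $\dot q=0$ puts confounders first. The instability of a ratio near zero cannot be avoided.

**Remark 1.** Assumption A5 cannot be dropped. There is a model satisfying A1–A4, with a biased root, in which one feature is an instrument, all others affect both treatment and outcome, and all features have the same table. No criterion separates them. The model is given in Appendix A.3.

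### 4.3 Jointly Influential Features

A greedy tree makes progress only if some single feature has a sizeable joint influence. The next theorem guarantees this whenever any shallow tree could make progress.

**Theorem 5.** *Let $f,g:[0,1]^d\to[0,1]$ be nondecreasing in each coordinate. For every tree $\Pi$ of depth at most $D$, where $D\ge1$,*
$$\operatorname{Cov}(f,g)-\sum_{A\in\Pi}|A|\operatorname{Cov}_A(f,g)\ \le\ 3\Big(D^5\max_j c_j(f)\,c_j(g)\Big)^{1/8},$$
*with $c_j$ taken at the root.*

The bound does not depend on $d$, and it is polynomial in the depth although the tree may use $2^D-1$ different features. The tree need not approximate either function.

## 5 Finite-sample Analysis

### 5.1 Inconsistency of the Heterogeneity and Bias Criteria

For a split that divides $N$ of the $n$ training samples into groups of sizes $n_\pm$, the sample criteria are
$$\widehat{\mathrm{Het}}=\frac{n_+n_-}{nN}(\hat\theta_+-\hat\theta_-)^2,\qquad \widehat{\mathrm{Bias}}=\frac Nn\Big(\hat\theta-\frac{n_+\hat\theta_++n_-\hat\theta_-}{N}\Big)^2 .$$

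**Theorem 6.** *There are constants $\theta>0$ and $a<\infty$, and a fixed monotone model with binary features, binary outcomes, $p\in[0.4,0.6]$ and $\tau=0$, for which the following holds. Add $\lceil n^a\rceil$ independent fair binary noise features. Grow a tree of any depth up to $\frac12\log_2n$ by maximising $\widehat{\mathrm{Het}}$ or $\max(\widehat{\mathrm{Het}},\widehat{\mathrm{Bias}})$ over all features, and estimate its leaves from $n$ further samples. Then, with probability tending to one, no split uses a confounder, and $\sup_x|\hat\tau(x)-\theta|\to0$ in probability.*

The permitted depth eventually exceeds the number of confounders, so the failure is due to the criterion. Since predictions are bounded, averages of such trees also converge to $\theta$ in mean.

### 5.2 Guarantees for the Wald Tree

Below, $\|\cdot\|_1$ is the $L^1$ norm on $[0,1]^d$, and $C$ denotes constants that depend only on $\epsilon$.

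**Theorem 7.** *Consider a monotone model with outcomes in $[0,1]$. Let $0<\eta\le1/2$, $0<\lambda\le1$, $m\ge1$ and*
$$n\ge C\,4^m\lambda^{-2}\,m\log(2d/\eta).$$
*With probability at least $1-\eta$, the Wald tree has the following properties.*

1. **(Oracle inequality)** *Let $D\ge1$, $\lambda=\eta^8/D^5$ and $m=\lceil D^5/\eta^9\rceil$. The fitted tree has a pruning $\Pi_0$ that splits only on confounders, such that every tree $\Pi$ of depth at most $D$ satisfies*
$$\Gamma(\Pi_0)\le\Gamma(\Pi)+4\eta,\qquad \|\hat\tau-\tau\|_1\le CD\big(\|\theta_\Pi-\tau\|_1+\eta\big).$$
2. **(Sparse models)** *Suppose the root has at most $s$ confounders and $\tau$ depends on at most $s$ features, where $s\ge1$. Let $\lambda=(\eta/s)^2$ and $m=2s\lceil4\log_2(s/\eta)\rceil+2$. Then*
$$\|\hat\tau-\tau\|_1\le Cs\eta .$$
*This remains true when $p$ and $\mu$ move in opposite directions in some coordinates, provided every second level of step 1 uses $-Y$ in place of $Y$.*
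3. **(Attribution)** *At every inner node $A$, each certified feature is a confounder. Each feature with $J_j>2\lambda+E_A|\hat\tau-\tau|$ is certified.*

Part 2 needs $(s/\eta)^{O(s)}\log(2d)$ samples. It places no limit on the number of instruments or of purely prognostic features, so neither $p$ nor $\mu$ has to be learnable.

Splitting on the propensity detects confounding, but it cannot match this rate. For $\eta\le0.1$ and $k=\lfloor1/(10\eta)\rfloor$, take
$$p=\tfrac12+\eta\,\xi_1+2\eta(\xi_2+\dots+\xi_{k+1}),\qquad \mu=\tfrac12(1+\xi_1),\qquad\tau=0 .$$
At the population level, a propensity tree uses all $k$ instruments before the single confounder. Its bias is at least $2\eta$ on each of the first $k$ levels, so it needs $2^{\Omega(1/\eta)}$ leaves.

## 6 Discussion

### 6.1 Summary

Under monotone confounding, the table of a split cannot show that a feature which affects treatment is safe to ignore. The order of the Wald ratios nevertheless shows which feature to use next. A single tree with difference-in-means leaves can thus remove confounding and name the confounders without fitting the propensity, as Ihlo and Behr intended. To do so it must compare splits with one another, and it must assign labels only after the backward predictions are available.

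### 6.2 Limitations and Future Work

The restrictive model strengthens the negative results but limits the positive ones. In particular, (5) uses independence: an instrument that is correlated with a confounder need not rank last. The Wald tree uses midpoint splits, and we have not tested it numerically. Its sample size in the oracle inequality is exponential in a polynomial of $D/\eta$, and we do not claim that the exponents are sharp.

Theorem 6 is a worst-case statement that relies on an exact cancellation among many confounders. It does not rule out consistency in fixed dimension under forced random splits. Finally, our classification covers criteria that score one feature at a time. Whether monotone confounders can also hide from every fixed amount of look-ahead remains open.

## A Proofs

### A.1 Proof of Lemma 1 and Auxiliary Results

*Proof of Lemma 1.* By A1 and A5, $p(X)$ and $\tau(X)$ are independent in $A$. Hence
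$$E_AY=E_A\mu+\tau_AE_Ap,\qquad E_A[TY]=E_A[p\mu]+\tau_AE_Ap .$$
This gives the equality in (1). The sign follows, after reflecting coordinates, from the inequality of Harris (1960): nondecreasing functions of independent variables have nonnegative covariance. Identity (2) is the law of total covariance.

If $p$ does not depend on $x_j$, both sides of (3) vanish. Otherwise $\tau(X)$ is independent of $(p(X),Z_j)$, so $c_j(Y)=c_j(\mu)+\tau_Ac_j(p)$, which gives (3). For (4), apply the law of total covariance to $\operatorname{Cov}_A(T,Y-\theta_AT)=0$, and then use (3). ∎

We use the inequality of O'Donnell, Saks, Schramm and Servedio in the following form. Let $\xi$ be uniform on $\{\pm1\}^N$. Let $h$, with $|h|\le1$, be constant on the leaves of a decision tree that reads bit $i$ with probability $r_i$. If $g$ is monotone in each bit, then
$$|\operatorname{Cov}(h,g)|\le\sum_i r_i\,|\hat g(i)|,\qquad \hat g(i)=E[g\xi_i].\tag{6}$$
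We recall their argument. Suppose the tree reads $i_1,\dots,i_k$ on input $\xi$. Let $u^t$ agree with $\xi$ on $i_{t+1},\dots,i_k$ and with an independent copy of $\xi$ elsewhere. Then $\operatorname{Cov}(h,g)=E[h(\xi)(g(u^0)-g(u^k))]$. Given the first $t-1$ answers, $u^{t-1}$ is uniform and $u^t$ arises from it by resampling bit $i_t$. The conditional mean of $|g(u^{t-1})-g(u^t)|$ is therefore $|\hat g(i_t)|$, and summing over $t$ gives (6).

**Lemma 8.** *Let $f,g$ be bounded and monotone in each coordinate, and let $A$ be a node.*

1. *$|c_j(f)|$ is the minimum of $E_A|f-h|$ over functions $h$ that do not depend on $x_j$. In particular, for any split of $A$, the average of $|c_j(f)|$ over the two children is at most its value at $A$.*
2. *$E_A|f-E_Af|\le2\sum_j|c_j(f)|$. If $f,g$ take values in $[0,1]$, then $|\operatorname{Cov}_A(f,g)|\le2\sum_j\min(|c_j(f)|,|c_j(g)|)$.*
3. *If $|h|\le1$ is constant on the leaves of a tree of depth at most $D$ rooted at $A$, then $|\operatorname{Cov}_A(h,f)|\le D\max_j|c_j(f)|$.*
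4. *Let $\sup f-\inf f\le2$. Fix a tree, a set $S$ of features and $a>0$. Call a split large if its feature $j$ lies in $S$ and $|c_j(f)|\ge a$ at its node. The points whose path has at least $k$ large splits have volume at most $1/(a^2k)$. If $k>|S|\,l$ for an integer $l$, their volume is also at most $|S|2^{-l}/a$.*

*Proof.* (1) If $h$ does not depend on $x_j$, then $c_j(f)=E_A[(f-h)Z_j]$, so $|c_j(f)|\le E_A|f-h|$. Equality holds when $h$ is $f$ with $x_j$ set to the midpoint.

(2) Let $E_j$ average over $x_j$ within $A$. By part 1, $E_A|f-E_jf|\le2|c_j(f)|$. Put $f_j=E_1\cdots E_jf$. Averaging contracts the $L^1$ norm, so $E_A|f_{j-1}-f_j|\le2|c_j(f)|$. Summing gives the first claim. The second follows from $\operatorname{Cov}_A(f,g)=\sum_jE_A[(f_{j-1}-f_j)(g_{j-1}-g_j)]$.

(3) Rescale $A$ to the unit cube, and code the first $D$ binary digits of each coordinate as signs. The tree is a decision tree on these bits. The conditional expectation of $f$ given the bits is monotone in each bit. For any digit $\xi$ of $x_j$, and the minimiser $h_j$ from part 1,
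$$|E_A[f\xi]|=|E_A[(f-h_j)\xi]|\le|c_j(f)|.\tag{7}$$
Now apply (6) with $\sum_ir_i\le D$.

(4) The sum of $|A|\,c_j(f)^2$ over all splits is at most $\operatorname{Var}f\le1$. The expected number of large splits on a path is thus at most $a^{-2}$, and Markov's inequality gives the first bound.

If $k>|S|l$, a path with $k$ large splits has at least $l+1$ of them on one feature $j$. The nodes at which a path makes its $(l+1)$th large split on $j$ are disjoint, and their $j$th sides have length at most $2^{-l}$. On a line parallel to axis $j$, such a node is an interval $I$, and $|\int_IfZ_j|$ is at most $|I|/2$ times the oscillation of $f$ on $I$. These oscillations sum to at most $2$. Hence $\sum|A|\,|c_j(f)|\le2^{-l}$ over these nodes, and their volume is at most $2^{-l}/a$. Sum over $j\in S$. ∎

### A.2 Proof of Theorem 2

**Reduction.** Reflecting a feature changes the sign of $\dot q$, so assume $\dot q_1>0$. Put $\pi=\bar q_1$, $\nu=\bar q_2-\tau\pi$ and $\delta=t\dot q_1$. We look for increasing functions $p=\pi+P$ and $\mu=\nu+M$ of the signs $\xi_j$, and set $Y=\mu+\tau T$. The conditional means of $T$, $Y$ and $TY$ are then $p$, $\mu+\tau p$ and $p\mu+\tau p$. Feature $j$ therefore has table $q^t$ exactly when
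$$EP=EM=0,\quad E[PM]=\gamma,\quad c_j(P)=\delta,\quad c_j(M)=w\delta,\quad c_j(PM)=u\delta,\tag{8}$$
where
$$\gamma=\pi(1-\pi)(\theta(q)-\tau)>0,\qquad w=W(q)-\tau>0,\qquad u=\dot q_3/\dot q_1-\tau-\nu-\pi w .$$
These three numbers do not depend on $t$. We fix a large constant $K\ge80|u|$ and then let $t\to0$.

**Two building blocks.** Let $b$ be the least odd positive integer with $2^{1-b}\le\frac12\delta\min(1,w/K)$. Take $2^b-1$ blocks of $b$ signs each. The total number $s$ of signs is odd, and $s\asymp\delta^{-1}\log\delta^{-1}$. With $\Sigma=\sum_j\xi_j$, define
$$F=\mathbf 1\{\text{some block is all }+1\}-\mathbf 1\{\text{some block is all }-1\},\qquad L=\operatorname{sgn}\Sigma .$$
Both functions are increasing and odd. Both are invariant under permutations of the blocks and within blocks, so the following coefficients do not depend on $j$:
$$\iota=c_j(F),\qquad \ell=c_j(L)=\frac{E|\Sigma|}{s},\qquad\psi=c_j(F^2L)=\frac{E[F^2|\Sigma|]}{s}.$$
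A sign can change the first indicator in $F$ only if the rest of its block is all $+1$, and likewise for the second. Hence $0\le\iota\le2^{1-b}$. Also $\ell\asymp s^{-1/2}$ and $\ell\le s^{-1/2}$, so $\delta/\ell\to0$. Moreover,
$$EF^2=2\big[(1-2^{-b})^{2^b-1}-(1-2^{1-b})^{2^b-1}\big]\to\phi:=2(e^{-1}-e^{-2})>0.46 .$$
By the central limit theorem, $|\Sigma|\le\sqrt s/4$ has probability below $0.2$ for large $s$. Since $F^2\in\{0,1\}$, it follows that $\psi\ge\ell/20$ for small $t$.

**Solving the equations.** Put $\rho=E[FL]$ and
$$M=KF+\beta L,\qquad P=\alpha_0F+\alpha_1L+\alpha_2(FL-\rho).$$
Both have mean zero. Odd functions have mean zero, even functions have $c_j=0$, and $L^2=1$. The remaining equations in (8) thus become
$$\beta=\frac{w\delta-K\iota}{\ell},\qquad \alpha_1=\frac{\delta-\alpha_0\iota}{\ell},$$
$$\alpha_0E[FM]+\alpha_1E[LM]=\gamma,\qquad \alpha_2\,(K\psi+\beta\iota-\rho w\delta)=u\delta .$$
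By the choice of $b$, $0<\beta\le w\delta/\ell\to0$, so $E[FM]\to K\phi$. Substituting the second equation into the third gives
$$\alpha_0=\frac{\gamma-(\delta/\ell)E[LM]}{E[FM]-(\iota/\ell)E[LM]}\ \longrightarrow\ \frac{\gamma}{K\phi}.$$
For large $K$ this limit lies in $(0,1)$. Then $\delta/(2\ell)\le\alpha_1\le\delta/\ell$ for small $t$. The bracket in the last equation is eventually at least $K\ell/40$, so
$$|\alpha_2|\le\frac{40|u|\,\delta}{K\ell}\le\alpha_1\to0 .$$

**Monotonicity and positivity.** The function $M$ is increasing. As a function of $(F,L)\in[-1,1]^2$, $P$ has partial derivatives $\alpha_0+\alpha_2L$ and $\alpha_1+\alpha_2F$. Both are nonnegative for small $t$, so $P$ is increasing in $\xi$. Finally, $\sup|P|\le\gamma/(K\phi)+o(1)$, which is as small as we like for large $K$. This proves the first statement.

**Adding the instrument.** Assume $\delta'=\dot q_1'>0$, again by reflection, and put $\gamma'=\dot q_3'-(\tau+\nu)\delta'$. Since $W(q')=\tau$, a new sign $\xi_0$ has table $q'$ exactly when $c_0(P)=\delta'$, $c_0(M)=0$ and $c_0(PM)=\gamma'$. We achieve this by adding to $P$ the term
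$$\xi_0(\delta'+\alpha_3F),\qquad\alpha_3=\gamma'/E[FM].$$
It leaves (8) unchanged.

Expanding the child differences in means of $q'$ gives
$$v_\pm(\theta_\pm-\tau)=\bar q_3\pm\dot q'_3-(\pi\pm\delta')(\nu+\tau)=\gamma\pm\gamma' .$$
The left side is positive by hypothesis, so $|\gamma'|<\gamma$. Thus $|\alpha_3|/\alpha_0\to|\gamma'|/\gamma<1$, and the derivative $\alpha_0+\alpha_2L+\alpha_3\xi_0$ in $F$ stays positive. For large $K$ we have $|\alpha_3|\le\delta'$, so $p$ is increasing in $\xi_0$. Finally, $p=\pi+\delta'\xi_0+O(1/K)+o(1)$ uniformly, so A3 holds. ∎

### A.3 Proofs of Proposition 3, Theorem 4 and Remark 1

*Proof of Proposition 3.* Let $f$ and $g$ be increasing on $\{\pm1\}^s$, with $0\le f\le1$ and all $\hat f(j)\le\delta$. We first show that, for an absolute constant $C_0$,
$$\operatorname{Cov}(f,g)\le\frac{C_0}{\log(1/\delta)}\,I,\qquad I=\sum_j\hat g(j).\tag{9}$$
Both sides are linear in $g$, and $g$ is a constant plus a positive combination of increasing indicators. We may thus assume $g\in\{0,1\}$.

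Let $\hat g(S)=E[g\prod_{j\in S}\xi_j]$, and let $D_jg$ be half the increment of $g$ in bit $j$. Since $D_jg\in\{0,\frac12\}$, we have $\sum_{S\ni j}\hat g(S)^2=\hat g(j)/2$. Put $H=\{j:\hat g(j)\ge\sqrt\delta\}$ and $g_H=E[g\mid\xi_H]$. Applying (6) to the tree that reads the bits in $H$ gives
$$\operatorname{Cov}(f,g_H)\le\delta|H|\le\sqrt\delta\,I .$$
As $g$ is an indicator,
$$\operatorname{Cov}(f,g-g_H)\le E|g-g_H|=2E(g-g_H)^2=2\sum_{S\not\subseteq H}\hat g(S)^2 .$$
Sets with $|S|>k$ contribute at most $I/(2k)$ to the last sum. For the others we use the hypercontractive inequality $\sum_S3^{-|S|}\hat h(S)^2\le\|h\|_{4/3}^2$ (O'Donnell, 2014, Chapter 9). With $h=D_jg$, it bounds their contribution by
$$3^k\sum_{j\notin H}\hat g(j)^{3/2}\le3^k\delta^{1/4}I .$$
Choosing the real number $k$ with $3^k=\delta^{-1/8}$ proves (9).

Now reflect the features so that $p$ and $\mu$ are increasing. Let $f$ and $g$ be their averages in $A$ over all features that are not confounders. Each such feature enters at most one of $p$ and $\mu$, so the covariance is unchanged. It equals $v_AB$, where $B=\theta_A-\tau_A$ is positive by (1) and (2). By (5), $\hat g(j)=\hat f(j)(W_j-\tau_A)\le\delta B$. Hence (9) gives $v_AB\le C_0s\delta B/\log(1/\delta)$. ∎

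*Proof of Theorem 4.* (1) If $\theta_A\ne\tau_A$, then $p$ is not constant on $A$. By Lemma 8(2), some $c_j(p)$ is nonzero, so the condition is sufficient.

Conversely, let $\Phi(q)=0$ with $\dot q_1\ne0$. Choose $\tau<\min(\theta(q),W(q))$. Theorem 2 gives a model with a biased root in which every split has table $q^t$, and $\Phi(q^t)=0$ by closure. If $\Phi$ vanishes on neutral tables, apply the same argument to a neutral $q$ with $\dot q_1\ne0$.

(2) The first claim is (5). For the converse, put $\tau=W(q')$. The identity $v_\pm(\theta_\pm-\tau)=\gamma\pm\gamma'$ from Appendix A.2 is algebraic and shows that $\gamma>0$, that is, $\tau<\theta(q)$. For all small $t$, Theorem 2 gives a model with an instrument of table $q'$ in which all confounders have table $q^t$. Hence $\Phi(q^t)>\Phi(q')$. ∎

*Proof of Remark 1.* Take $P$ and $M$ satisfying (8), as constructed above. Set $\mu=0$, $\tau=M$ and
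$$p=\pi+P+\xi_0(\delta+\alpha_3F),\qquad\alpha_3=(\pi w+u)\delta/E[FM].$$
For large $K$ and small $t$ we have $|\alpha_3|\le\delta$ and $|\alpha_2|+|\alpha_3|\le\alpha_0$, so A1–A4 hold. Both $Y$ and $TY$ have conditional mean $pM$. Every feature, including $\xi_0$, has $c_j(p)=\delta$ and $c_j(pM)=(\pi w+u)\delta$. The bias at the root is $\gamma/\pi>0$. ∎

### A.4 Proof of Theorem 5

Put $\kappa=\max_jc_j(f)c_j(g)$. The left side of the claim is the covariance of the leaf averages of $f$ and $g$. It is unchanged if we replace $f$ and $g$ by their conditional expectations given the first $D$ digits of each coordinate. By (7), we may therefore work with increasing functions on $\{\pm1\}^N$ that satisfy $\hat f(i)\hat g(i)\le\kappa$ for every bit $i$. Define $\Gamma$ for the pair $(f,g)$ and for arbitrary decision trees on these bits. As in (2), $\Gamma$ does not increase when a tree is refined.

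Fix $a,b>0$. Grow an auxiliary tree $\Pi_f$ by splitting a node $A$ as long as some unread bit has $E_A[f\xi_i]>a$. Let $r_i$ be the probability that $\Pi_f$ reads bit $i$. Each split explains at least $|A|a^2$ of the variance of $f$. Also, $\hat f(i)$ is the mean of the nonnegative function $D_if$, whose conditional mean exceeds $a$ on each of the disjoint nodes that read $i$. Hence
$$\sum_ir_i\le a^{-2},\qquad r_i\le\hat f(i)/a .$$

By Bessel's inequality, at most $b^{-2}$ bits have $\hat g(i)>b$. Each of them has $r_i\hat g(i)\le\kappa/a$. Applying (6) to the leaf averages of $f$ gives
$$\operatorname{Cov}(f,g)-\Gamma(\Pi_f)\le\sum_ir_i\hat g(i)\le\frac b{a^2}+\frac{\kappa}{ab^2}.$$

Let $\Pi'$ be the common refinement of $\Pi_f$ and $\Pi$. In a leaf of $\Pi_f$, every unread bit has $E_A[f\xi_i]\le a$, and $\Pi$ reads at most $D$ further bits. Apply (6) within that leaf, now with $h$ the averages of $g$ over $\Pi'$ and with $f$ as the monotone function. This gives $\Gamma(\Pi_f)-\Gamma(\Pi')\le Da$. Since $\Gamma(\Pi')\le\Gamma(\Pi)$,
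$$\operatorname{Cov}(f,g)-\Gamma(\Pi)\le Da+\frac b{a^2}+\frac\kappa{ab^2}.$$
For any $e>0$ with $e^8\ge D^5\kappa$, the choice $a=e/D$ and $b=e^3/D^2$ makes each term at most $e$. ∎

### A.5 Proof of Theorem 6

Apply Theorem 2 with $\tau=0$ to a neutral table with $\bar q_1=1/2$, $\dot q_1\ne0$ and positive difference in means, keeping $p\in[0.4,0.6]$. Map $\mu$ into $[1/4,3/4]$ by an increasing affine function. Let $Y^0=Y^1$ be Bernoulli with mean $\mu$. The tables remain neutral, with some difference in means $\theta>0$. Since $Y$ is binary, each confounder $\xi_j$ is independent of $Y$ given $T$. Each of the four values of $(T,Y)$, which we call cells, has probability at least $0.1$.

Let $d=\lceil n^a\rceil$, with $a\ge1$. Below, $c'$, $c''$ and $C'$ are absolute constants, and $n$ is large.

**Noise splits score highly.** A *noise box* fixes at most $\frac12\log_2n$ noise features. There are $\exp(O(\log^2n))$ such boxes, each of probability at least $n^{-1/2}$. By Chernoff's bound, with probability tending to one each contains $N\ge\sqrt n/2$ samples, with at least $N/20$ in every cell.

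Fix a box and condition on which samples it contains and on their values of $(T,Y)$. An unused noise feature sends independent binomial numbers of samples from the four cells to its positive side. Consider the following event:

- the count for the cell $(1,1)$ exceeds its mean by between $0.1$ and $0.2$ times $\sqrt{N\log d}$;
- the other three counts are within $\sqrt N$ of their means.

The first count has variance at least $N/80$. By the de Moivre–Laplace theorem for moderate deviations, the event has probability at least $d^{-0.4-o(1)}\ge d^{-1/2}$. On it, the treated means of the children differ by at least $c'\sqrt{\log d/N}$, and the control means differ by $O(N^{-1/2})$. Thus $\widehat{\mathrm{Het}}\ge c''(\log d)/n$.

There are at least $d/2$ unused noise features, and they are independent. All of them fail with probability at most $e^{-\sqrt d/2}$. By a union bound, with probability tending to one every noise box has a noise split that scores at least $c''(\log d)/n$.

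**Confounders score less.** Grow the tree with the noise features alone. It has at most $\sqrt n$ inner nodes, and it is determined by the treatments, outcomes and noise features. Condition on these. For each confounder $j$, the values of $\xi_j$ are then independent across samples. Each equals $+1$ with a probability in $[0.4,0.6]$ that depends only on the treatment of that sample.

By Hoeffding's inequality and a union bound, with probability tending to one all cell counts, for all confounders and all inner nodes, are within $\sqrt{N\log n}$ of their conditional means. Each arm mean in each child is then within $O(\sqrt{\log n/N})$ of its value in the parent. Hence both criteria are at most $C'(\log n)/n$ for every confounder.

**Conclusion.** Take $a>C'/c''$. By induction on the depth, the tree grown with all features equals the tree grown with noise alone, under the same rule for ties. Membership in its leaves is independent of $(T,Y)$ for a new sample, and each leaf has probability at least $n^{-1/2}$. Hoeffding's inequality for the second sample shows that all leaf estimates converge to $\theta$ uniformly. ∎

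### A.6 Proof of Theorem 7

**Concentration.** There are at most $2(2d)^{2m}$ possible nodes of depth at most $2m$, each of volume at least $4^{-m}$. By the inequalities of Chernoff and Hoeffding, with probability at least $1-\eta$ the sample means of $T$, $Y$ and $TY$ are within $c\lambda$ of their expectations in all of them. Here $c$ can be made as small as we like by enlarging $C$. By A3 and (3), we may thus assume that $|\hat\theta_A-\theta_A|\le\lambda$ at all these nodes, and that at all inner nodes
$$\Big|\hat c_j(T)\big(\hat c_j(Y)-z\,\hat c_j(T)\big)-\big(J_j-(z-\tau_A)\,c_j(T)^2\big)\Big|\le\frac\lambda4\quad\text{for all }j\text{ and }|z|\le2.\tag{10}$$
The rest of the proof is deterministic. By definition,
$$\widehat W_j>z\iff\hat c_j(T)\big(\hat c_j(Y)-z\,\hat c_j(T)\big)>\lambda.\tag{11}$$

**Attribution.** Put $z=E_A\hat\tau+\lambda$. By (1), each leaf estimate is at least the mean effect in that leaf minus $\lambda$. Hence
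$$0\le z-\tau_A\le E_A|\hat\tau-\tau|+\lambda .$$
By (10) and (11), a certified feature has $J_j>3\lambda/4$. Since $c_j(T)^2\le1/4$, they also show that every feature with $J_j>2\lambda+E_A|\hat\tau-\tau|$ is certified. This proves part 3.

**A potential.** Define
$$G(A)=\operatorname{Cov}_A(p,\mu)\ \text{ in part 1},\qquad G(A)=2\sum_j\min(|c_j(p)|,|c_j(\mu)|)\ \text{ in part 2}.$$
Put $C_1=1/(\epsilon(1-\epsilon))$. By Lemmas 1 and 8, in both cases
$$|\theta_A-\tau_A|\le C_1G(A),\qquad G(A_+)+G(A_-)\le2G(A).\tag{12}$$
In part 2 this holds for arbitrary directions of monotonicity. There we write $l=\lceil4\log_2(s/\eta)\rceil$, so that $2^{-l}\le\lambda^2$ and $m=2sl+2$.

**The Wald splits.** Take $z=\tau_A$ in (10) and (11). If some feature has $J_j>2\lambda$, then its score exceeds $\tau_A$. So does the score of the selected feature, which therefore has $J_j>3\lambda/4$. Call a split *good* if $|J_j|>3\lambda/4$. A good split is on a confounder and has $|c_j(p)|\ge\lambda$, because $|c_j(\mu)|\le1/2$. Under A4 it also has $|c_j(p+\mu)|\ge2\sqrt{J_j}\ge\sqrt\lambda$.

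*Part 1.* Let $\Pi_0$ cut each path at the first node with $\max_jJ_j\le2\lambda$, or at depth $m$ if there is none by then. Call leaves of the first kind *finished*. All splits of $\Pi_0$ are good. By Lemma 8(4) with $f=p+\mu$, the unfinished leaves have volume at most $1/(\lambda m)\le\eta$, and their covariance is at most $1/4$.

The restriction of $\Pi$ to a finished leaf is a tree of depth at most $D$. Apply Theorem 5 there, after reflecting and rescaling coordinates. The common refinement of $\Pi_0$ and $\Pi$ leaves confounding at most $\Gamma(\Pi)$. Therefore
$$G_0:=\sum_{A\in\Pi_0}|A|G(A)=\Gamma(\Pi_0)\le\Gamma(\Pi)+3(2D^5\lambda)^{1/8}+\eta/4\le\Gamma(\Pi)+4\eta .$$
This is the first claim of part 1. By (1), we also have $\Gamma(\Pi)\le\|\theta_\Pi-\tau\|_1$.

*Part 2.* Define $\Pi_0$ and $G_0$ in the same way, with the condition $\max_j|J_j|\le8\lambda$. Under A4 every split of $\Pi_0$ is good.

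With arbitrary directions, consider two consecutive splits of $\Pi_0$, the first using $Y$ and the second using $-Y$. If the first is not good, then all $J_j\le2\lambda$ at its node. The sign of $J_j$ cannot reverse between nodes, and by Lemma 8(1) its absolute value at most quadruples in a child. So all $J_j\le8\lambda$ at the second node. As that node is not finished, some $J_j<-8\lambda$, and the second split is good.

In either case, a path to an unfinished leaf has more than $sl$ good splits, all on confounders of the root. By Lemma 8(4) with $f=p$ and $a=\lambda$, these leaves have volume at most $s\lambda$. On them $G\le s$, and on finished leaves $G\le2s\sqrt{8\lambda}$. Hence $G_0\le7\eta$.

**The heterogeneity splits.** Put $H(A)=\max_j|c_j(\tau)|$. By (12), every candidate split satisfies
$$\big|\tfrac12(\hat\theta_+-\hat\theta_-)-c_j(\tau)\big|\le\lambda+C_1G(A).$$
Let $\Pi_1$ cut each path at the first node of depth at least $m$ with
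$$H(A)\le2C_1G(A)+3\sqrt\lambda,$$
or at depth $2m$ if there is none. Again call leaves of the first kind finished. Each split of step 2 that belongs to $\Pi_1$ has $|c_j(\tau)|\ge\sqrt\lambda$. By Lemma 8(4) with $f=\tau$, the unfinished leaves have volume at most $\eta$, using the first bound in part 1 and the second in part 2. Since $\Pi_1$ refines $\Pi_0$, (12) gives
$$\sum_{A\text{ finished}}|A|\,H(A)\le2C_1G_0+3\sqrt\lambda.\tag{13}$$

Write $\tau_{\Pi_1}$ for the function equal to $\tau_A$ on each leaf of $\Pi_1$. On any set, the $L^1$ distance from $\tau$ to its mean is at most twice its distance to any constant. The fitted tree refines $\Pi_1$, so (12) yields
$$\|\hat\tau-\tau\|_1\le\lambda+C_1G_0+2\|\tau-\tau_{\Pi_1}\|_1.\tag{14}$$
The unfinished leaves contribute at most $2\eta$ to the last norm.

In part 2, Lemma 8(2) gives $E_A|\tau-\tau_A|\le2sH(A)$. Together with (13), (14) and $G_0\le7\eta$, this proves $\|\hat\tau-\tau\|_1\le Cs\eta$.

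In part 1, fix a finished leaf $A$, and let $\tau^*$ be the average of $\tau$ over the cells of $\Pi$ within $A$. Then $E_A|\tau-\tau^*|\le2E_A|\tau-\theta_\Pi|$. Lemma 8(3) with $h=\operatorname{sgn}(\tau^*-\tau_A)$ gives $E_A|\tau^*-\tau_A|\le DH(A)$. Hence, by (13),
$$\|\tau-\tau_{\Pi_1}\|_1\le2\|\theta_\Pi-\tau\|_1+D\big(2C_1G_0+3\sqrt\lambda\big)+2\eta .$$
Insert this into (14), and use $G_0\le\|\theta_\Pi-\tau\|_1+4\eta$ and $\sqrt\lambda\le\eta$. This proves the second claim of part 1. ∎
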